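# Reachable states of a qubit with relaxation and dephasing: the exact boundary and a sharp threshold for its analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closure of the set of states reachable from equilibrium for a qubit driven by one unbounded transverse field. The result covers every transition frequency $\omega>0$, every fixed temperature and all finite relaxation times $T_2\le 2T_1$. The boundary is a surface of revolution generated by separatrices of an explicit feedback, and it has two conical points, both directed inward. Its remaining regularity is governed by $\Lambda=(T_2-T_1)/(\omega^2T_1T_2^2)$. For $\Lambda<1$ the surface is analytic away from these two points. For $\Lambda>1$ it is generated by a new saddle point, and outside a closed null set of parameters it has a singular circle whose exponent we compute. At $\Lambda=1$ we prove infinite smoothness away from the conical points, but do not decide analyticity. We also find the weak-dissipation asymptotics of the largest reachable centered ball. For pure spontaneous emission at rate $\gamma$, its radius is $1-\frac34[\sqrt3-\ln(2+\sqrt3)]\gamma/\omega+o(\gamma/\omega)$.

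---

A qubit coupled to a reservoir loses purity while it is being steered. With a single control field this loss cannot be removed by raising the amplitude, because one of the required rotations is supplied only by the free Hamiltonian. Some states are therefore out of reach, and the boundary of the reachable set bounds the quality of every preparation scheme.

Geometric control of dissipative two-level systems was developed for bounded fields in [4,5]. When all rotations are fast, the problem reduces to the purity alone [6,7]. For one unbounded field and a photonic reservoir, Lokutsievskiy and Pechen [2] reduced the dynamics to the plane and estimated the unreachable region. Time-optimal transfer in the same model was studied in [3]. The closest work is that of Abraamian, Lokutsievskiy and Pechen [1]. They found the exact boundary when there is no dephasing, the equilibrium is pure, and $\alpha=\gamma/\omega<1$.

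In this article we remove these three restrictions. We consider the Gorini–Kossakowski–Sudarshan–Lindblad equation

$$
\dot\rho=-\mathrm i\Big[\frac\omega2\sigma_z+\frac{\kappa}{2}U(t)\sigma_x,\rho\Big]+\gamma(n+1)\mathcal D[\sigma^-]\rho+\gamma n\,\mathcal D[\sigma^+]\rho+\frac{\gamma_\varphi}{2}\mathcal D[\sigma_z]\rho, \tag{1}
$$

where $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The constants satisfy $\omega,\kappa,\gamma>0$ and $n,\gamma_\varphi\ge0$, and the control $U$ is any locally integrable real function. The relaxation times are given by $1/T_1=\gamma(2n+1)$ and $1/T_2=1/(2T_1)+\gamma_\varphi$. Our results for this model are the following.

1. We construct the boundary of the reachable set and a feedback that generates it, for all values of the constants (Theorem 2).

2. We find the largest open set of parameters on which the boundary is analytic away from the axis. Beyond it, we determine the singularity for almost all parameters (Theorem 3). In the model of [1] the threshold is $\alpha=2$.

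3. We obtain the exact leading size of the unreachable region for weak dissipation (Theorem 4).

To formulate them, let $(r_x,r_y,r_z)$ be the Bloch vector, measure time in units of $1/\omega$, and put

$$
\mathbf r=(x,y,z)=(2n+1)(r_x,-r_y,-r_z),\qquad u=\frac{\kappa U}{\omega},\qquad a=\frac1{\omega T_2},\qquad b=\frac1{\omega T_1}.
$$

Equation (1) becomes

$$
\dot x=y-ax,\qquad \dot y=-x-ay-uz,\qquad \dot z=b(1-z)+uy, \tag{2}
$$

with $0<b\le 2a$. The equilibrium is $N=(0,0,1)$. We denote by $\mathcal R$ the closure of the set reachable from $N$. The model of [1] has $b=2a=\alpha$. In that model, using $n$ as a second control does not change $\mathcal R$ [2]. Here $n$ is always fixed.

**Theorem 1** (see [1, Theorem 3]). *Let $b=2a=\alpha<1$. Then $\partial\mathcal R$ is swept out by rotating about the $x$-axis an analytic curve formed by $N$ and its two unstable separatrices under an explicit feedback. The surface is analytic apart from two conical points.*

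We do not use this theorem in the proofs.

***The reachable set for arbitrary rates***—Put

$$
d=2a-b\ge0,\qquad \Lambda=a(b-a),\qquad R=\sqrt{y^2+z^2},\qquad P=|\mathbf r|^2,
$$

$$
v=y-ax,\qquad Q=bz(1-z)-a(x^2+y^2),\qquad g=b(1-z)+dz .
$$

For every control, $\dot x=v$ and $\dot P=2Q$. Define

$$
S=zQ+gyv,\qquad B=by^2+gz^2,\qquad
\boxed{u_b=-\frac{2gxz+\big(g^2+b^2(1-z)\big)y}{B}} \tag{3}
$$

For $d=0$ this is the feedback of [1]. When $\Lambda>1$ we also need the point

$$
N_s=(x_s,ax_s,z_s),\qquad z_s=\frac{ab}{ab+\Lambda-1},\qquad x_s=\sqrt{\frac{bz_s(1-z_s)}{a(1+a^2)}} . \tag{4}
$$

**Theorem 2.** *Let $0<b\le2a$. There is an arc $\Gamma\subset\{S=0\}$ from $N$ to a point $M=(\mu_0,0,0)$, with $0<\mu_0<1$, that has the following properties.*

*(i) The radius $|\mathbf r|$ decreases strictly along $\Gamma$, and $x=\xi(|\mathbf r|)$ on $\Gamma$. The function $\xi$ is analytic on $(\mu_0,1)$ and satisfies $0<\xi(\mu)<\mu$ there. If we set $\xi(\mu)=\mu$ for $\mu\le\mu_0$, then*

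$$
\boxed{\mathcal R=\{\mathbf r:\ |\mathbf r|\le1,\ |x|\le\xi(|\mathbf r|)\}} \tag{5}
$$

*(ii) Consider (2) with $u=u_b$ on $\{S=0\}$. If $\Lambda\le1$, then $\Gamma\setminus\{N,M\}$ is one trajectory, which leaves $N$ at $t=-\infty$ and arrives at $M$ at a finite time. If $\Lambda>1$, it consists of the hyperbolic saddle $N_s$ and its two unstable separatrices. One of them tends to $N$ as $t\to+\infty$, and the other arrives at $M$ at a finite time.*

*(iii) The coordinate $z$ changes sign exactly once on $\Gamma$, at the point where $x$ is maximal. The points $\pm M$ are conical points of $\partial\mathcal R$ directed inward: on the meridian through $M$,*

$$
x=\mu_0+\frac{a\mu_0}{\sqrt{\mu_0^2+b^2}}\,R+o(R).
$$

Thus $\mathcal R$ is never convex, and $\mu_0$ is the radius of the largest centered ball it contains. Part (iii) corrects one assertion of [1, Theorem 3], which places the generating curve in the half-space $r_z\le0$. The final piece of the curve always lies in $r_z>0$. The feedback and the surface found in [1] are unaffected.

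By (5), $\partial\mathcal R$ is analytic outside $\pm M$ and the circle $\mathcal C=\{x=0,\ |\mathbf r|=1\}$ through $N$. Near $\mathcal C$ it has the form $|\mathbf r|^2=\Phi(x)$ with an even function $\Phi$. Put

$$
s_*=\begin{cases}\frac12\big(d+\sqrt{d^2+4}\big),& d>0,\\[2pt] \frac16\big(b+\sqrt{b^2+12}\big),& d=0.\end{cases} \tag{6}
$$

We shall see that $s_*<a$ exactly when $\Lambda>1$.

**Theorem 3.** *Let $0<b\le 2a$.*

*(i) If $\Lambda<1$, then $\Phi$ is analytic at $0$. If $\Lambda=1$, then $\Phi$ is of class $C^\infty$.*

*(ii) If $\Lambda>1$, put $q=b/(a-s_*)$. Then $q>2$, and $\Phi\in C^k$ for every integer $k<q$. Either $\Phi$ is analytic at $0$, or it differs from an analytic function by*

$$
(c+o(1))\,|x|^q,\qquad c\neq0,
$$

*with an additional factor $\ln|x|$ when $q$ is an even integer. In the second case $\Phi\notin C^k$ for every integer $k\ge q$.*

*(iii) The parameters for which the first alternative in (ii) occurs form a relatively closed null subset of $\{d>0,\ \Lambda>1\}$ and a discrete subset of the ray $\{d=0,\ \alpha>2\}$.*

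Hence $\{\Lambda<1\}$ is the largest open set of parameters on which the analyticity statement of Theorem 1 holds. It contains every qubit with $T_2\le T_1$, however strong the damping. In the model of [1], analyticity persists for all $\alpha<2$. For $\alpha>2$ outside a discrete set, a singular circle appears with exponent

$$
q=\frac{6\alpha}{2\alpha-\sqrt{12+\alpha^2}},
$$

which decreases from $\infty$ to $6$. The value $\alpha=2$ is already visible in the local computation at $N$ in the supplement of [1], but the global argument there assumes $\alpha<1$.

***The size of the unreachable region***—Formula (5) makes the weak-dissipation limit computable.

**Theorem 4.** *Fix $\theta=b/a=T_2/T_1\in(0,2]$. As $a\to0$,*

$$
\frac{1-\mu_0}{a}\longrightarrow I(\theta)=\int_0^1\ \min_{\substack{y^2+z^2=1-x^2\\ y>0}}\frac{(1-z)\big(1+(1-\theta)z\big)}{y}\,dx .
$$

*In particular, $I(1)=1$, and in the model of [1]*

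$$
\mu_0=1-c_*\alpha+o(\alpha),\qquad c_*=\tfrac34\big[\sqrt3-\ln(2+\sqrt3)\big]=0.3113\ldots
$$

*If $n=0$, the optimal preparation infidelity for the worst pure target is $\frac12I(\theta)a+o(a)$.*

Theorem 3 of [2] gives the reachable radius $1-\frac\pi4\alpha$. It also states, in the arXiv version, that the radius $1-c\alpha$ is not attained for $c<\frac12(1+\alpha^2)^{-1/2}$. By Theorem 4, this second constant is too large for small $\alpha$, although the order of magnitude is correct. As an independent check, simply holding $y=z>0$ brings the state to the axis at $x=1-\big(\frac{5\pi}{8\sqrt2}-1\big)\alpha+O(\alpha^2)\approx1-0.39\alpha$.

***Steering to the boundary***—Take a point of $\Gamma\setminus\{N,M\}$ and record $u_b$ as a function of $t\le0$ along the trajectory that ends there. Apply this function on $[-T,0]$, without feedback, to any initial state $\mathbf r_0$. By Lemma 1 below, the final error is at most $(1+|\mathbf r_0|)e^{-\min(a,b)T}$. A short pulse then rotates the state about the $x$-axis, and reversing the sign of the control gives the half $x<0$. The preliminary preparation stage of [1] is not needed.

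***Conclusions***—For the Bloch equations with one transverse field, the reachable set is described by a single explicit feedback at all relaxation rates. The source of the boundary moves from the equilibrium to a driven steady state when $\Lambda$ passes through $1$, and this generically destroys analyticity. We have not decided whether the exceptional set in Theorem 3(iii) is empty, or whether $\Phi$ is analytic at $\Lambda=1$. Control axes that are not transverse are not treated.

---

# Supplementary material

We construct $\Gamma$ first and then verify (5) directly. Boundary arcs of this kind are the limiting lines of Davydov [8], and $u_b$ is an exceptional singular feedback in the sense of [9]. The blow-up at $N$ follows [1], and the use of logarithmic spirals follows [1,2]. The invariance proof is the nearest-point argument of Bony and Brezis [10].

## Contraction and two identities

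Put $\delta=\min(a,b)$. System (2) is invariant under $(x,y,u)\mapsto(-x,-y,-u)$.

**Lemma 1.** *Two solutions of (2) with the same control satisfy*

$$
|\mathbf r_1(t)-\mathbf r_2(t)|\le e^{-\delta(t-t_0)}|\mathbf r_1(t_0)-\mathbf r_2(t_0)|,\qquad t\ge t_0 .
$$

*The set $\mathcal R$ is forward invariant and invariant under rotations about the $x$-axis. It contains every bounded trajectory defined on $(-\infty,0]$.*

*Proof.* The symmetric part of the matrix of (2) is $-\operatorname{diag}(a,a,b)$, which gives the estimate. Forward invariance follows from the continuity of the flow. The control $u=\phi/\varepsilon$, applied for time $\varepsilon\to0$, produces a rotation through the angle $\phi$. For the last claim, apply the control of the given trajectory to the state $N$ from time $-T$, and let $T\to\infty$. ∎

**Lemma 2.** *Let $\mathbf r'=(x,y',z')$ and $\mathbf r=(x,y,z)$ satisfy $|\mathbf r'|=|\mathbf r|$, and let $g=g(z)$. Then*

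$$
zQ(\mathbf r')+gy\,v(\mathbf r')=S(\mathbf r)-\frac g2(y'-y)^2-\frac b2(z'-z)^2 . \tag{7}
$$

*Proof.* We have $Q=-aP+(a-b)z^2+bz$ and $g=b+2(a-b)z$. Therefore

$$
Q(\mathbf r')-Q(\mathbf r)=g(z'-z)+(a-b)(z'-z)^2,\qquad v(\mathbf r')-v(\mathbf r)=y'-y .
$$

It remains to use $y(y'-y)+z(z'-z)=-\frac12[(y'-y)^2+(z'-z)^2]$. ∎

**Lemma 3.** *In the region $B>0$, the set $\{S=0\}$ is invariant under (2) with $u=u_b$.*

*Proof.* Use $\dot Q=-2aQ+g\dot z$, $\dot v=\dot y-av$ and $y\dot y+z\dot z=Q-xv$. For any control they give

$$
\dot S=-2aS+A_1Q+A_2v,\qquad A_1=g+\dot z,\qquad A_2=2(a-b)y\dot z-g(2x+uz).
$$

Substituting $\dot z$ yields $gyA_1-zA_2=B(u-u_b)$. The vector $(z,gy)$ does not vanish where $B>0$. Hence for $u=u_b$ we have $(A_1,A_2)=k\,(z,gy)$ with a continuous function $k$, and $\dot S=(k-2a)S$. ∎

## Sources of the boundary dynamics

In this section and the next, trajectories are those of (2) with $u=u_b$ on $\{S=0\}$, unless another control is specified. Note that $g>0$ and $B>0$ whenever $0<z<1$.

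The steady states for constant controls lie on the ellipse (compare [1,6])

$$
E=\{v=Q=0\}=\{y=ax,\ a(1+a^2)x^2=bz(1-z)\}.
$$

On $E$ we have $P=z^2+\frac ba z(1-z)$. This function increases strictly on $[0,1]$, since its derivative is $g/a$. Substituting the equations of $E$ into $\dot v=-(1+a^2)x-u_bz$ gives

$$
\dot v=\frac{xgz}{B}\big[ab(1-z)+(1-\Lambda)z\big]\qquad\text{on }E\setminus\{0,N\}. \tag{8}
$$

Put $P_s=1$ if $\Lambda\le1$, and $P_s=|N_s|^2<1$ if $\Lambda>1$. Then at the points of $E$ with $x>0$, the derivative $\dot v$ has the sign of $P_s-P$.

Define two relatively open subsets of $\{S=0\}$:

$$
\Omega_+=\{x>0,\ y>0,\ g>0,\ Q<0,\ P<P_s\},\qquad \Omega_-=\{v<0,\ Q>0,\ P>P_s\}.
$$

**Lemma 4.** *If $\Lambda>1$, then $N_s$ is a hyperbolic saddle. Its local unstable manifold is an analytic graph over $x$, with one branch in $\Omega_+$ and the other in $\Omega_-$.*

*Proof.* Since $0<\Lambda-1<ab$, we have $\frac12<z_s<1$. In the coordinates $(x,v,z)$, the derivative $\partial_zS(N_s)=bz_s(1-2z_s)$ is nonzero. Thus $(x,v)$ are local coordinates on $\{S=0\}$, and the line $v=0$ is $E$.

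The system takes the form $\dot x=v$, $\dot v=f(x,v)$. Along $E$ we have $dz/dx<0$ at $N_s$, so (8) gives $f(x_s,0)=0$ and $f_x(x_s,0)>0$. The Jacobian therefore has negative determinant. Its unstable eigenvector is $(1,m)$, where $m>0$ is the unstable eigenvalue. The signs of $v$ on the two branches are opposite. The relation $Q=-gyv/z$ and the equation $\dot P=2Q$ place them in $\Omega_+$ and $\Omega_-$. ∎

Near $N$ we use the coordinates $X=x^2$ and $s=y/x$. The equation $S=0$ becomes

$$
z\big[bz(1-z)-a(1+s^2)X\big]+gs(s-a)X=0 .
$$

At $X=0$, $z=1$, its $z$-derivative equals $-b$. For bounded $s$ and small $X$ it therefore has a unique solution $z$ near $1$, given by

$$
1-z=X\eta(X,s),\qquad b\,\eta(0,s)=a(1+s^2)-ds(s-a),
$$

with $\eta$ analytic. The dynamics is

$$
\dot X=2(s-a)X,\qquad \dot s=F(X,s)=-1-s^2+z\,\frac{2gz+\big(g^2+b^2(1-z)\big)s}{bs^2X+gz^2}. \tag{9}
$$

If $d>0$, the denominator equals $d$ at $X=0$. If $d=0$, then $g=bX\eta$, and cancelling $bX$ gives

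$$
F=-1-s^2+z\eta\,\frac{2z+b(2-z)s}{s^2+\eta z^2},\qquad \eta(0,s)=\frac{1+s^2}2 . \tag{10}
$$

In both cases $F$ is analytic near $X=0$, and

$$
F(0,s)=\begin{cases}1+ds-s^2,&d>0,\\[2pt] \dfrac{(1+s^2)(1+bs-3s^2)}{1+3s^2},&d=0.\end{cases}
$$

These formulas have the following consequences.

- For $s\ge0$, the function $F(0,s)$ has the sign of $s_*-s$.
- $F(0,a)$, and hence $s_*-a$, has the sign of $1-\Lambda$.
- $F_s(0,s_*)=-(s_*+s_*^{-1})$.
- $\eta(0,s_*)>0$. It equals $s_*^2$ when $d>0$.

**Lemma 5.** *If $\Lambda\le1$, there is a trajectory in $\Omega_+$ that tends to $N$ as $t\to-\infty$. Near $N$ it is a graph $s=s(X)$ with $s(0)=s_*$. The function $s(X)$ is analytic at $0$ if $\Lambda<1$, and is $C^\infty$ up to $X=0$ if $\Lambda=1$.*

*Proof.* If $\Lambda<1$, then $(0,s_*)$ is a hyperbolic saddle of (9). Its unstable manifold is an analytic graph over $X$, on which $s>a$ near $X=0$.

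Let $\Lambda=1$, so that $s_*=a$. The line $s=a$, $X>0$ corresponds to $E$, and (8) gives $F(X,a)=abX\eta\,gz/B$. As $X\to0$, the ratio $gz/B$ tends to $1$ if $d>0$, and to $\eta/(a^2+\eta)>0$ if $d=0$. Hence $F_X(0,a)>0$.

The eigenvalues at $(0,a)$ are $0$ and $-(a+a^{-1})$. For each finite $k\ge2$ there is a local $C^k$ center manifold $s=s(X)$, and it contains every orbit that stays close to the equilibrium in negative time [11]. Invariance gives $s'(0)=F_X(0,a)/(a+a^{-1})>0$. So $\dot X>0$ on the half $X>0$, and this half is an orbit leaving the equilibrium. It is thus the same for all $k$, which proves smoothness.

In both cases take $x=\sqrt X$. Near $N$ we have $v>0$, $y>0$ and $0<z<1$, so $Q=-gyv/z<0$ and $P<1$. ∎

## Global shape of the boundary

The next two proofs use the following observation. Let $\mathbf r_*$ be a limit point of a trajectory $\mathbf r(t)$ as $t\to T$, and suppose $B(\mathbf r_*)>0$. Then the field is regular near $\mathbf r_*$, and a short piece of the orbit preceding $\mathbf r_*$ lies in the closure of the trajectory. Indeed, it is part of the trajectory if $T<\infty$, and part of its limit set if $T=\infty$. If $T=\infty$ and $P$ is monotone and bounded, then also $Q(\mathbf r_*)=0$.

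**Lemma 6.** *A trajectory that starts in $\Omega_+\cap\{z>0\}$ stays in $\Omega_+$ until, at a finite time, it arrives at a point $(\mu_0,0,0)$ with $0<\mu_0<1$. It crosses $z=0$ exactly once. At the endpoint,*

$$
\frac{(y,z)}R\to\frac{(\mu_0,-b)}{\sqrt{\mu_0^2+b^2}},\qquad \frac{dx}{dR}\to\frac{a\mu_0}{\sqrt{\mu_0^2+b^2}} .
$$

*Proof.* Let $[0,T)$ be the maximal interval on which the trajectory lies in $\Omega_+$. On it $P$ decreases. Since $gyv=-zQ$, the functions $v$ and $z$ have the same sign.

**1.** We show that $R\to0$ as $t\to T$. Otherwise there is a limit point $\mathbf r_*$ with $R>0$. It satisfies $S=0$, $P<P_s$, $Q\le0$ and $x,y,g\ge0$.

Suppose $Q(\mathbf r_*)<0$. If $z\ne0$, then $S=0$ gives $g>0$ and $y>0$. If $z=0$, then $g=b$ and $y=R>0$. In both cases $B>0$, so $T<\infty$ by the observation above. The inequality $\dot x\ge-ax$ gives $x(T)>0$. Thus $\mathbf r_*\in\Omega_+$, contrary to the maximality of $T$.

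Suppose $Q(\mathbf r_*)=0$. Since $\mathbf r_*\ne0,N$, we have $0<z<1$ and $B>0$. By continuity $v\ge0$, that is, $y\ge ax\ge0$. If $y=0$, then $x=0$ and $Q>0$, which is excluded. So $y>0$, and $S=0$ gives $v=0$. Hence $\mathbf r_*\in E$ with $x>0$ and $P<P_s$, and (8) gives $\dot v>0$. Just before $\mathbf r_*$ its orbit has $v<0<z$. This is impossible in the closure of $\Omega_+$.

Therefore $R\to0$, and $x$ tends to $\mu_0=\lim|\mathbf r|\in[0,1)$.

**2.** At $z=0$ we have $u_b=-2b/y$ and $\dot z=-b$. So $z$ changes sign at most once. If it stayed positive, $x$ would increase, and then $\mu_0>0$ and $v\to-a\mu_0<0$. This contradicts $v>0$. After the crossing we have $z<0$, $0<y<ax$, and

$$
\dot R=\frac{-xy-ay^2+bz(1-z)}R\le-\frac{xy+b|z|}{R}. \tag{11}
$$

In particular, $\int^T|z|/R\,dt<\infty$.

**3.** For $t$ close to $T$ we claim that $|v|/x\le C|z|/R$ with a constant $C$. If $|z|\ge y$, this follows from $|v|\le ax$. If $|z|\le y$, then $R\le\sqrt2\,y\le\sqrt2\,ax$, so $Q=O(x)$. The claim then follows from $|v|=|zQ|/(gy)$ and $g\to b$.

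Consequently $\ln x$ has a finite limit, and $\mu_0>0$. Now (11) gives $\dot R\le-\min(\mu_0,b)$, so $T<\infty$.

Dividing $S=0$ by $R$ shows that $(\mu_0z+by)/R\to0$. Since $y>0$, this is the stated limit of $(y,z)/R$. Finally, $\dot R\to-\sqrt{\mu_0^2+b^2}$ by (11), and $\dot x\to-a\mu_0$. ∎

**Lemma 7.** *Let $\Lambda>1$. A trajectory that starts in $\Omega_-$ stays there and tends to $N$ as $t\to+\infty$. Along it $x$ decreases and $s\to s_*$.*

*Proof.* In $\Omega_-$, the inequality $Q>0$ gives $0<z<1$ and $P<z^2+\frac baz(1-z)<1$. Then $S=0$ and $v<0$ give $0<y<ax$. The function $P$ increases along the trajectory.

Let $\mathbf r_*\neq N$ be a limit point at the end of the maximal interval in $\Omega_-$. There $Q\ge0$ and $P>P_s$, so $0<z<1$ and $B>0$. If $Q(\mathbf r_*)>0$, then $\mathbf r_*\in\Omega_-$, which is excluded as in Lemma 6. Hence $Q=0$ and $yv=0$ at $\mathbf r_*$.

If $y=0$, then $x>0$, $u_b=-2x/z$ and $\dot y=x>0$. So $y<0$ just before $\mathbf r_*$. If $y>0$, then $\mathbf r_*\in E$, and (8) gives $\dot v<0$. So $v>0$ just before $\mathbf r_*$. Both are impossible in the closure of $\Omega_-$.

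Thus the trajectory tends to $N$, and eventually it solves (9) with $0<s<a$. Since $\dot X\ge-2aX$, the approach takes infinite time. Since $X\to0$ and $F(0,s)$ has the sign of $s_*-s$ on $[0,a]$, we get $s\to s_*$. ∎

*Proof of Theorem 2.* If $\Lambda\le1$, let $\Gamma$ be the closure of the trajectory of Lemma 5. If $\Lambda>1$, let it be the closure of the two unstable separatrices of $N_s$. Lemmas 4–7 show that $\Gamma$ has properties (ii) and (iii), once (5) is established.

Along $\Gamma$, traversed from $N$ to $M$, the radius decreases strictly, and $x,y,g>0$ between the endpoints. Hence $x=\xi(|\mathbf r|)$ with $0<\xi(\mu)<\mu$ on $(\mu_0,1)$. Where $z\neq0$,

$$
\frac{dP}{dx}=\frac{2Q}{v}=-\frac{2gy}{z}. \tag{12}
$$

This extends by continuity to $N_s$, where it is nonzero. At all other interior points of $\Gamma$ we have $\dot P\ne0$. So $\xi$ is analytic, and $\xi'(\mu)=-\mu z/(gy)$.

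Let $K$ be the right-hand side of (5). Its boundary is obtained by rotating $\Gamma$ about the $x$-axis and reflecting in $x=0$. Near $\mathcal C$ we have $K=\{|\mathbf r|^2\le\Phi(x)\}$, and (12) shows that $\Phi\in C^1$ with $\Phi'(0)=0$.

**$K\subset\mathcal R$.** Every point of $\Gamma\setminus\{N,M\}$ ends a bounded trajectory defined on $(-\infty,0]$. By Lemma 1 and symmetry, $\partial K\subset\mathcal R$. Now take a point of $K$ other than $N$. Its backward trajectory with $u=0$ is unbounded by Lemma 1, so it meets $\partial K$. Forward invariance puts the point in $\mathcal R$.

**$\mathcal R\subset K$.** Write $f_u$ for the right-hand side of (2). Let $\mathbf p\notin K$, let $\mathbf r'$ be a nearest point of $K$, and put $\mathbf n=\mathbf p-\mathbf r'$. We claim that $\mathbf n\cdot f_u(\mathbf r')\le0$ for every $u$. By symmetry we may assume $x\ge0$ at $\mathbf r'$. There are three cases.

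- Suppose $\mu_0<|\mathbf r'|<1$. Let $(x,y,z)$ be the point of $\Gamma$ with the same radius. The formula for $\xi'$ shows that $\mathbf n$ is a positive multiple of $gy\,\mathbf e_x+z\,\mathbf r'$. The product of this vector with $f_u(\mathbf r')$ is the left-hand side of (7), which is nonpositive.
- Suppose $\mathbf r'\in\mathcal C$. Then $\mathbf n$ is a positive multiple of $\mathbf r'$. Moreover $Q(\mathbf r')=-(1-z')\big(a+(a-b)z'\big)\le0$, because $|a-b|\le a$.
- Suppose $\mathbf r'=M$. Since $K$ contains the centered ball of radius $\mu_0$, the vector $\mathbf n$ is again a positive multiple of $\mathbf r'$. Here $Q(M)=-a\mu_0^2<0$.

Let $\mathbf p(t)$ be any controlled trajectory, and put $D(t)=\operatorname{dist}(\mathbf p(t),K)$. The function $D$ is absolutely continuous. At almost every $t$ with $D>0$,

$$
D\dot D=\mathbf n\cdot f_u(\mathbf p)\le\mathbf n\cdot\big(f_u(\mathbf p)-f_u(\mathbf r')\big)\le-\delta D^2 .
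$$

So a trajectory starting at $N\in K$ never leaves the closed set $K$. This proves (5). ∎

## Regularity on the circle through the equilibrium

We use the classical Poincaré–Dulac normal form of a Briot–Bouquet equation [12]. Let $f(X,Y)$ be holomorphic near the origin, with $f(0,0)=0$ and $f_Y(0,0)=\lambda>0$. Then a holomorphic substitution $Y=\Psi(X,Z)$, with $\Psi(0,0)=0$ and $\Psi_Z(0,0)=1$, transforms $XY'=f(X,Y)$ into

$$
XZ'=\lambda Z+C_2X^\lambda ,
$$

where $C_2=0$ unless $\lambda$ is an integer.

*Proof of Theorem 3.* **(i)** We have $\Phi(x)=X(1+s^2)+(1-X\eta)^2$ with $s=s(X)$ and $X=x^2$. The claim follows from Lemma 5.

**(ii)** By Lemma 7 and (9), the function $Y=s-s_*$ tends to $0$ as $X\to0$ and solves

$$
X\frac{dY}{dX}=f(X,Y)=\frac{F(X,s_*+Y)}{2(s_*+Y-a)},\qquad \lambda=f_Y(0,0)=\frac{s_*+s_*^{-1}}{2(a-s_*)}>0 . \tag{13}
$$

Hence $Y=\Psi(X,Z)$ with $Z=X^\lambda(C_1+C_2\ln X)$.

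By (12), $\Phi'(x)=-2x^jh(X,s)$, where

$$
(j,h)=(1,\ sg/z)\quad\text{if }d>0,\qquad (j,h)=(3,\ bs\eta/z)\quad\text{if }d=0 .
$$

The derivative $h_s(0,s_*)$ equals $d$ in the first case and $a(1+3s_*^2)$ in the second, so it is nonzero. Therefore

$$
\Phi'(x)=x^jh_0(X)+x^jZ\,h_1(X,Z),\qquad h_1(0,0)\ne0, \tag{14}
$$

with analytic $h_0$ and $h_1$. The quadratic equation for $s_*$ gives $s_*+s_*^{-1}=b-(j+1)(a-s_*)$ in both cases. Thus $q=j+1+2\lambda>2$.

For every $\varepsilon>0$, the $i$-th derivative of the last term in (14) is $O(|x|^{q-1-i-\varepsilon})$. So $\Phi\in C^k$ for $k<q$.

If $Z$ is holomorphic at $X=0$, then $\Phi$ is analytic. Otherwise, either $\lambda\notin\mathbb N$ and $C_1\ne0$, or $\lambda\in\mathbb N$ and $C_2\neq0$. Integrating (14) then gives the stated singular term. That term is not a polynomial up to $o(|x|^q)$, so Taylor's formula excludes $\Phi\in C^k$ for $k\ge q$. In particular, $\Phi$ is analytic exactly when $Y$ is holomorphic at $X=0$.

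**(iii)** Let $\Pi$ be either of the two parameter sets. Both are connected; the first is $\{a>1,\ a+a^{-1}<b<2a\}$. We first show that the exceptional set is locally the zero set of an analytic function on $\Pi$.

Fix a point of $\Pi$. For nearby parameters, $f$ is holomorphic in a fixed polydisc and satisfies $|f|\le C(|X|+|Y|)$ there. Choose a small $\varepsilon>0$, and then a small $X_0>0$, such that

$$
|Y(X_0)|<\varepsilon\qquad\text{and}\qquad \pm f(X,\pm\varepsilon)>0\quad\text{for }0\le X\le X_0 .
$$

The value $Y(X_0)$ depends analytically on the parameters. Indeed, so does the unstable manifold of the hyperbolic saddle $N_s$, and it meets $x=\sqrt{X_0}$ transversally. The inequalities therefore persist nearby, and they give $|Y|\le\varepsilon$ on $(0,X_0]$.

By Gronwall's inequality, $Y$ continues from each $X\in(0,X_0]$ once around the origin while remaining in the polydisc. The difference $Y(e^{2\pi\mathrm i}X_0)-Y(X_0)$ is analytic in the parameters. By uniqueness for (13), it vanishes exactly when $Y$ is single valued in the punctured disc. Since $Y$ is bounded, this is equivalent to holomorphy at $0$.

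By connectedness, it now suffices to find one non-exceptional point in each $\Pi$. We choose resonant parameters at which (13) has no power series solution.

*The case $d>0$.* Take $(a,b)=(13/4,\,5)$. Then $d=3/2$, $s_*=2$ and $\lambda=1$. A power series solution would require $F_X(0,2)=0$. At $s=2$ we have $z=1-4X+O(X^2)$ and $g=\frac32+14X+O(X^2)$. So (9) gives

$$
F(X,2)=-5+\frac{\frac{15}2+270X}{\frac32+22X}+O(X^2)=\frac{320}{3}X+O(X^2).
$$

Hence no such solution exists.

*The case $d=0$.* Replace $X$ by the local coordinate $\nu=b(1-z)/z$, and put

$$
\Delta=a(1+s^2)+\nu s(a-s),\qquad \Theta=1+3s^2+\nu s .
$$

The equation $S=0$ gives $\eta=\Delta/(bz)$ and $s^2+\eta z^2=z\Theta/2$. From (2) and (10),

$$
a\Theta\,\dot s=2\Delta\big[1+(a+\nu)s\big]-a(1+s^2)\Theta,
$$

$$
a\Theta\,\dot\nu=\nu(2a+\nu)\big[2s-a-as^2+\nu s(2s-a)\big].
$$

Take $a=4/\sqrt3$, so that $s_*=\sqrt3$ and $\lambda=2$. With $s=\sqrt3\,w$ and $\nu=\tau/\sqrt3$, we obtain

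$$
\begin{aligned}
&(8+\tau)\big[6w-4-12w^2+\tau(6w^2-4w)\big]\,\tau\frac{dw}{d\tau}\\
&\quad=4(1+3w^2)(1-w)(1+9w)+\tau(12w+26w^2-12w^3)+2\tau^2(4w^2-3w^3).
\end{aligned}
$$

Substitute $w=1+w_1\tau+w_2\tau^2+\cdots$. At first order, $-80w_1=-160w_1+26$, so $w_1=13/40$. At second order $w_2$ cancels, and the remaining condition is $240w_1^2-22w_1-2=0$. Its left-hand side equals $81/5$. So there is no power series solution in this case either. ∎

## The limit of weak dissipation

*Proof of Theorem 4.* Take a point of $\mathcal R$ with radius $\mu$, at an angle $\chi\in(0,\pi/2]$ from the positive $x$-axis. Rotate it into the half-plane $z=0$, $y>0$, and apply $u=-b/y$. The state keeps $z=0$ and follows a logarithmic spiral, which meets the axis at $x=\mu e^{-a\chi}$. By (5),

$$
\mu e^{-a\chi}\le\mu_0 . \tag{15}
$$

Starting from $N$ gives $\mu_0\ge e^{-\pi a/2}$. Hence $|\mathbf r|\to1$ uniformly on $\Gamma$ as $a\to0$.

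Fix $x_1\in(0,1)$. For small $a$ we have $\Lambda<1$ and $x_1<\mu_0$. The part of $\Gamma$ with $z>0$ is then a graph over an interval containing $[0,x_1]$. On it $dP/dx=-2p$, where $p=gy/z$.

By (7), $Q(\mathbf r')+p\,v(\mathbf r')\le0$ on the whole circle with the given $x$ and $P$. Equality holds at the point of $\Gamma$, where $v>0$. Thus

$$
p=\min\{-Q(\mathbf r')/v(\mathbf r'):\ v(\mathbf r')>0\}.
$$

Choosing $z'=0$ shows that $0\le p/a\le P/(R-ax)$. This is bounded on $[0,x_1]$, uniformly for small $a$.

For fixed $x>0$, the circle converges to the circle $y^2+z^2=1-x^2$. On the limit circle, $-Q/a=(1-z)(1+(1-\theta)z)$ is bounded below by a positive constant, and $v$ converges to $y$. Hence $p/a$ converges to the integrand of $I(\theta)$. That integrand is at most $(1-x^2)^{-1/2}$.

Let $\mu(x_1)$ be the radius on this graph at $x_1$. By dominated convergence, $(1-\mu(x_1))/a$ tends to the integral over $[0,x_1]$. By (15),

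$$
\mu(x_1)e^{-a\chi}\le\mu_0\le\mu(x_1),\qquad \chi\to\arccos x_1 .
$$

Letting $a\to0$ and then $x_1\to1$ proves the limit formula.

For $\theta=1$ the minimum equals $x/\sqrt{1-x^2}$, so $I(1)=1$. For $\theta=2$ we minimize $(1-z)^2/y$. The only critical point satisfies $2y^2=z(1-z)$, and then $x^2=(1-z)(2+z)/2$. Changing the integration variable to $z$ gives

$$
I(2)=\int_0^1\frac{(1-z)(1+2z)}{2\sqrt{z(2+z)}}\,dz=\frac32\big[\sqrt3-\ln(2+\sqrt3)\big].
$$

Since $a=\alpha/2$, this yields $c_*$.

Finally, let $n=0$. The fidelity of the state $\mathbf r$ with a pure target $\mathbf e$ is $(1+\mathbf e\cdot\mathbf r)/2$. Its maximum over $\mathcal R$ is at least $(1+\mu_0)/2$ for every $\mathbf e$. For $\mathbf e=\mathbf e_x$, the maximum is attained at the point of $\Gamma$ with $z=0$ and $y=ax$. There $\chi=\arctan a$, and (15) gives $x\le\mu_0e^{a^2}$. The worst-case infidelity is therefore $(1-\mu_0)/2+O(a^2)$. ∎
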